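# Second-Order Trade-off between Rate and Negativity for Random Quantum Soft Covering and Privacy Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Gao and Cheng determined the second-order rates of quantum soft covering and privacy amplification under the trace distance. An error $\varepsilon$ in that distance means that the real and ideal states share a common part of trace $1-\varepsilon$. Classically this part is positive, so $\varepsilon$ is a failure probability. For quantum states it may have negative eigenvalues. We determine how far their guarantee can be strengthened by requiring the common part to be at least $-\gamma$ times the ideal state.

We prove matching one-shot bounds whose constants depend neither on $\gamma$ nor on the dimension. For finite-dimensional i.i.d. sources and $\gamma=\mathrm e^{ng}$ with $g\ge0$, the key rate is $\min\{H,\widehat H+g\}$ and the covering rate is $\max\{I,\widehat I-g\}$, where hats denote Belavkin–Staszewski quantities. At second order the error is given by a bivariate normal distribution. The converses hold for i.i.d. random codebooks, uniformly random hash functions and random binary affine hash functions. For binary sources they hold for every hash function, and a ternary example shows that this last statement does not extend to all sources.

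## 1. Introduction

A second-order expansion tells us how much of a resource is needed to reach a prescribed error. What it guarantees depends on how that error is measured. We study this dependence for two tasks.

In *privacy amplification*, Alice holds the register $X$ of a classical-quantum (c-q) state $\rho_{XE}$ and applies a hash function $h:\mathcal X\to\mathcal Z$. The resulting state $\rho^h_{ZE}$ should be close to $\pi_Z\otimes\rho_E$, where $\pi_Z$ is uniform. In *quantum soft covering*, codewords $x_1,\dots,x_M$ are drawn independently from $p_X$, and $\frac1M\sum_m\rho_B^{x_m}$ should be close to $\rho_B$. For trace distance $\varepsilon$, Shen, Gao and Cheng [1] found the largest key size under strongly 2-universal hashing and the smallest codebook size:

$$
\log\ell^\varepsilon=nH(X|E)+\sqrt{nV(X|E)}\,\Phi^{-1}(\varepsilon)+O(\log n),\tag{1.1}
$$

$$
\log M^\varepsilon=nI(X\!:\!B)-\sqrt{nV(X\!:\!B)}\,\Phi^{-1}(\varepsilon)+O(\log n).\tag{1.2}
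$$

Regula and Tomamichel [2] removed the spectral factor from the one-shot bound behind (1.1) and extended its converse to all hash functions. Error exponents are studied in [3, 4].

The trace distance is often read as the probability that the real and ideal situations differ [5]. This reading has been disputed [6], and it is justified by coupling the outcomes of any fixed measurement [7]. For the states themselves, trace distance $\varepsilon$ gives decompositions

$$
\rho=\omega+\varepsilon\rho',\qquad \sigma=\omega+\varepsilon\sigma',
$$

where $\rho',\sigma'$ are states but $\omega$ is only Hermitian. Non-positive operators also enter the proofs of (1.1), as off-diagonal blocks in [1] and as Hermitian smoothing in [2]. We ask how much negativity the rates (1.1) and (1.2) require. For $\gamma\ge0$, define

$$
d_\gamma(\rho,\sigma):=1-\max\{\operatorname{Tr}\omega:\ \omega\le\rho,\ \ -\gamma\sigma\le\omega\le\sigma\}.\tag{1.3}
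$$

Every $d_\gamma$ contracts under channels and equals the total variation distance on commuting states. At one end, $d_\infty$ is the trace distance. At the other, $d_0$ is a literal failure probability, namely Matsumoto's maximal extension of the total variation distance [8]. Substituting $(\omega+\gamma\sigma)/(1+\gamma)$ for $\omega$ gives

$$
d_\gamma(\rho,\sigma)=(1+\gamma)\,d_0\Big(\frac{\rho+\gamma\sigma}{1+\gamma},\sigma\Big).
$$

So $d_\gamma$ is the failure probability per real run when the real state is used in a fraction $1/(1+\gamma)$ of the runs and the ideal state in the rest.

Our main results are one-shot characterizations of both tasks under every $d_\gamma$ (Theorems 6 and 9). The converse for privacy amplification covers uniformly random functions, random affine maps over $\mathbb F_2$, and all functions for a class of sources that contains every i.i.d. binary source. In these settings the expected error satisfies

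$$
\Delta_{\gamma_n}\longrightarrow1-\Phi_\Sigma(-r_1,-r_2)
$$

when

$$
\log|\mathcal Z_n|=nH+\sqrt n\,r_1,\qquad \log\frac{|\mathcal Z_n|}{1+\gamma_n}=n\widehat H+\sqrt n\,r_2
$$

(Proposition 7). Here $\widehat H$ is the Belavkin–Staszewski conditional entropy, $\Phi_\Sigma$ is an explicit bivariate normal distribution function, and $r_j=0$ is excluded if the $j$th variance vanishes.

This gives a sharp lower bound on the negativity. Suppose that some $\rho_E^x$ does not commute with $\rho_E$, so that $\widehat H<H$, and that the Belavkin–Staszewski variance is positive. In the same settings, the first two terms of (1.1) survive under $d_{\gamma_n}$ **if and only if**

$$
\frac{\log(1+\gamma_n)-n(H-\widehat H)}{\sqrt n}\longrightarrow+\infty\tag{1.4}
$$

(Corollary 8). For one bit with qubit side information, $H-\widehat H$ can be arbitrarily close to a full bit. Proposition 10 gives the analogous results for i.i.d. random codebooks.

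The closest earlier work is by Regula, Lami, Berta and Tomamichel [9]. They showed that under maximal distance measures the Belavkin–Staszewski relative entropy [10] replaces Umegaki's as an operational rate, using an asymptotic equipartition property. The appearance of $\widehat H$ and $\widehat I$ at first order when $\gamma=0$ is an instance of their principle, and we claim no novelty for it. To our knowledge, the one-shot bounds uniform in $\gamma$, the trade-off joining the two entropies, and its second-order law are new.

Section 2 contains the notation and auxiliary lemmas. Section 3 treats privacy amplification, Section 4 treats soft covering, and Section 5 concludes.

## 2. Notation and Auxiliary Lemmas

Alphabets, Hilbert space dimensions and probability spaces of codes are finite. Logarithms are natural. A scalar also denotes the corresponding multiple of the identity, and $\{A>B\}$ is the projection onto the positive eigenspace of $A-B$.

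For $\varrho\ge0$ and $\sigma>0$, let

$$
\Theta_\gamma(\varrho\|\sigma):=\max\{\operatorname{Tr}\omega:\ \omega=\omega^\dagger,\ \omega\le\varrho,\ -\gamma\sigma\le\omega\le\sigma\}.
$$

This quantity is homogeneous, additive over direct sums and increasing in $\varrho$. Without the lower constraint it becomes the Helstrom quantity

$$
\Theta(\varrho\|\sigma)=\min_{0\le T\le1}\big(\operatorname{Tr}[\varrho(1-T)]+\operatorname{Tr}[\sigma T]\big).\tag{2.1}
$$

It is increasing in both arguments, and

$$
\Theta(\varrho_1\|\sigma)\le\Theta(\varrho_2\|\sigma)+\operatorname{Tr}(\varrho_1-\varrho_2)_+.\tag{2.2}
$$

The *parallel sum* of $A\ge0$ and $B>0$ is $A:B:=A(A+B)^{-1}B$. It is positive, at most $A$ and at most $B$. It is also jointly monotone, jointly concave, and covariant under invertible congruences [11]. We have $A:t=f_t(A)$, where

$$
f_t(s):=\frac{ts}{t+s}
$$

is operator monotone on $(-t,\infty)$. Our one-shot quantity is

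$$
Q_\gamma(\varrho\|\sigma):=\Theta\big(\varrho:(1+\gamma)\sigma\,\big\|\,\sigma\big).\tag{2.3}
$$

It equals $\operatorname{Tr}[\varrho:\sigma]$ at $\gamma=0$ and tends to the hypothesis testing quantity (2.1) as $\gamma\to\infty$.

Let $\rho$ be a density operator and $\sigma>0$. Consider the Hilbert–Schmidt space of linear maps from $\operatorname{supp}\rho$ into the full space, with unit vector $\Omega=\rho^{1/2}$. On it define the self-adjoint operators

$$
K_1Y:=Y\log\rho-(\log\sigma)Y,\qquad K_2Y:=Y\log(\rho^{1/2}\sigma^{-1}\rho^{1/2}).
$$

Their means in $\Omega$ are the Umegaki relative entropy $\mu_1=D(\rho\|\sigma)$ and the Belavkin–Staszewski relative entropy $\mu_2=\widehat D(\rho\|\sigma)$. One has $\widehat D\ge D$, with equality exactly when $\rho$ and $\sigma$ commute [12]. Set

$$
\Sigma_{jk}:=\langle(K_j-\mu_j)\Omega,(K_k-\mu_k)\Omega\rangle .
$$

Then $\Sigma_{11}=V$ is the usual relative entropy variance, and we write $\widehat V:=\Sigma_{22}$. The off-diagonal entry

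$$
\Sigma_{12}=\operatorname{Tr}\big[\rho^{1/2}(\log\rho-\log\sigma)\rho^{1/2}\log(\rho^{1/2}\sigma^{-1}\rho^{1/2})\big]-D\widehat D\tag{2.4}
$$

is real, because a product of two Hermitian operators has real trace. Let $(N_1,N_2)$ be centered normal with covariance $\Sigma$, and put $\Phi_\Sigma(r_1,r_2):=\Pr\{N_1\le r_1,N_2\le r_2\}$. We call $(r_1,r_2)\in[-\infty,\infty]^2$ *regular* if $r_j\ne0$ whenever $\Sigma_{jj}=0$.

In Lemmas 1–4, $\sigma$ is an invertible density operator, and

$$
\varphi(Y):=\operatorname{Tr}[\sigma Y],\qquad\|Y\|_\sigma:=\|\sigma^{1/2}Y\sigma^{1/2}\|_1 .
$$

**Lemma 1 (Negativity and truncation).** *Let $\varrho=\sigma^{1/2}S\sigma^{1/2}\ge0$ and $0\le\gamma<\infty$.*

*(a) For $t>2\gamma$,*
$$\Theta_\gamma(\varrho\|\sigma)\le\Theta(\varrho:t\sigma\|\sigma)+\frac{2(1+\gamma)}t.$$

*(b) For $\gamma,u>0$,*
$$\Theta_\gamma(\varrho\|\sigma)\ge\Theta(\varrho\|\sigma)-\varphi\big((S-u)_+\big)-\frac{1+u}{1+\gamma}.$$

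*Proof.* (a) Let $\sigma^{1/2}W\sigma^{1/2}$ be optimal. Then $W\le S$, $-\gamma\le W\le1$ and $0\le\varphi(W)\le1$. Since $f_t(W)\le f_t(S)$ and $f_t(W)\le1$,
$$
\varphi(f_t(W))\le\Theta(\varrho:t\sigma\|\sigma).
$$
Moreover $W-f_t(W)=W^2(t+W)^{-1}\le2W^2/t$. Finally, $(W+\gamma)(1-W)\ge0$ gives $\varphi(W^2)\le\varphi(W)+\gamma(1-\varphi(W))\le1+\gamma$.

(b) The dual semidefinite program is strictly feasible, so
$$
\Theta_\gamma(\varrho\|\sigma)=\inf\big\{\operatorname{Tr}[\varrho Y_1]+\varphi(Y_2)+\gamma\varphi(Y_3):\ Y_i\ge0,\ Y_1+Y_2=1+Y_3\big\}.
$$
Fix a feasible point. Put $R=(1+Y_3)^{1/2}$ and $T=R^{-1}Y_2R^{-1}$, so that $1-T=R^{-1}Y_1R^{-1}$. Since $(R-1)^2\le Y_3$,
$$
\sqrt{\varphi(T)}\le\|T^{1/2}R\sigma^{1/2}\|_2+\|(R-1)\sigma^{1/2}\|_2\le\sqrt{\varphi(Y_2)}+\sqrt{\varphi(Y_3)}.
$$
With $k=\gamma/(1+u)$, this gives $\frac k{k+1}\varphi(T)\le\varphi(Y_2)+k\varphi(Y_3)$.

For $\varrho'=\sigma^{1/2}\min\{S,u\}\sigma^{1/2}$, the same argument gives
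$$
\tfrac k{k+1}\operatorname{Tr}[\varrho'(1-T)]\le\operatorname{Tr}[\varrho'Y_1]+k\operatorname{Tr}[\varrho'Y_3].
$$
Add the two inequalities and use $\varrho'\le\varrho$ and $k(\varrho'+\sigma)\le\gamma\sigma$. We obtain
$$
\Theta_\gamma(\varrho\|\sigma)\ge\tfrac k{k+1}\Theta(\varrho'\|\sigma)\ge\Theta(\varrho'\|\sigma)-\tfrac1{k+1}.
$$
The claim follows from (2.2) and $\frac1{k+1}\le\frac{1+u}{1+\gamma}$. ∎

The next proof follows the Davis–Kahan argument for spectral subspaces [13].

**Lemma 2 (Operator Chebyshev inequality).** *Let $S\ge0$ be a random operator with $\mathbb ES\le1$ and $\mathbb E(S-\mathbb ES)^2\le\eta$. Then*
$$
\mathbb E(S-1)_+\le2\sqrt\eta,\qquad\mathbb E(S-u)_+\le\frac\eta{u-1}\quad(u>1).
$$

*Proof.* Let $P=\{S>1+s\}$ with $s>0$. Let $v$ be a unit eigenvector of $\mathbb EP$ for its largest eigenvalue $\lambda$. Write $|w|=(\mathbb E\|w\|^2)^{1/2}$ for a random vector $w$. Then
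$$
(1+s)\sqrt\lambda\le|PSv|\le|P(\mathbb ES)v|+|(S-\mathbb ES)v|\le\sqrt\lambda+\sqrt\eta .
$$
Hence $\mathbb EP\le\min\{1,\eta/s^2\}$. Integrate over $s>0$ and over $s>u-1$. ∎

We call nonnegative random variables $(\xi_x)$ *$w$-weights* if $\mathbb E\xi_x=1$ and their covariance matrix is at most $\operatorname{diag}(w_x)$, where $w_x>0$. For Hermitian $Y_x$, evaluating on a vector gives

$$
\mathbb E\Big(\sum_x(\xi_x-1)Y_x\Big)^2\le\sum_xw_xY_x^2.\tag{2.5}
$$

The following trace-distance estimates are versions of the bounds in [2], and part (b) uses the half-quadratic optimization of [3]. We include proofs because we need them for general weights and subnormalized operators.

**Lemma 3 (Trace-distance bounds).** *Let $\varrho_x\ge0$ and $0<\delta<1$.*

*(a) We have*
$$\Theta\Big(\sum_x\varrho_x\Big\|\sigma\Big)\le\sum_x\Theta(\varrho_x\|\sigma/\delta)+\delta\sum_x\operatorname{Tr}\varrho_x.$$

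*(b) If $\sum_x\varrho_x\le\sigma$ and $(\xi_x)$ are $w$-weights, then*
$$\mathbb E\,\Theta\Big(\sum_x\xi_x\varrho_x\Big\|\sigma\Big)\ge\sum_x\Theta(\varrho_x\|\delta^3\sigma/w_x)-2\delta.$$

*Proof.* (a) Let $P_x=\{\varrho_x>\sigma/\delta\}$, $J=\sum_xP_x$ and $T=J(J+\delta)^{-1}$. Operator monotonicity gives $T\ge P_x/(1+\delta)\ge P_x-\delta$ for every $x$. Also $T\le J/\delta$. Insert $T$ into (2.1).

(b) Put $c_x=\delta^2/(4w_x)$. Let $Y_x$ minimize $\operatorname{Tr}[\varrho_xY]+c_x\varphi((1-Y)^2)$ over $Y\ge0$, and set
$$
\omega_x=c_x\big(\sigma(1-Y_x)+(1-Y_x)\sigma\big).
$$
The optimality conditions are $\omega_x\le\varrho_x$ and $\operatorname{Tr}[(\varrho_x-\omega_x)Y_x]=0$. Therefore
$$
\operatorname{Tr}\varrho_x\ge\operatorname{Tr}\omega_x=\operatorname{Tr}[\varrho_xY_x]+2c_x\varphi\big((1-Y_x)^2\big).\tag{2.6}
$$
The test $T_x=(1-Y_x/(1-\delta))_+$ satisfies $(1-\delta)(1-T_x)\le Y_x$ and $4\delta(1-\delta)T_x\le(1-Y_x)^2$. So
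$$
\operatorname{Tr}\omega_x\ge(1-\delta)\,\Theta(\varrho_x\|\delta^3\sigma/w_x).\tag{2.7}
$$

Write $F=\sum_x(\xi_x-1)\omega_x=\sigma Y+Y\sigma$, with $Y=\sum_x(\xi_x-1)c_x(1-Y_x)$. By (2.5) and (2.6), $\mathbb E\varphi(Y^2)\le\delta^2/8$. Hence $\mathbb E\|F\|_1\le2\sqrt{\mathbb E\varphi(Y^2)}\le\delta$.

With $\omega=\sum_x\omega_x$, we have $\sum_x\xi_x\varrho_x\ge\omega+F$ and $\sigma\ge\omega$. Thus (2.1) gives $\Theta(\sum_x\xi_x\varrho_x\|\sigma)\ge\operatorname{Tr}\omega-\|F\|_1$. Combine this with (2.7), noting that the sum of the $\Theta$ terms is at most one. ∎

The next lemma is the main step of the converse. It will show that $f_t$ is almost additive on suitable random sums, even when $\varphi$ is not a trace. The leave-one-out resolvent identity in its proof is familiar from random matrix theory [14].

**Lemma 4 (Near additivity).** *Let $A_1,\dots,A_k\ge0$ be random operators and $t>0$. Put $S=\sum_iA_i$, $S_i=S-A_i$ and $G_i=S_i(t+S_i)^{-1}$. If $\mathbb ES\le m$ and $\mathbb E[S_i|A_i]\le m$ for a scalar $m$ and all $i$, then*
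$$
\mathbb E\Big\|f_t(S)-\sum_if_t(A_i)\Big\|_\sigma\le\frac{m^2}{4t}+\Big(m\sum_i\mathbb E\varphi(G_iA_iG_i)\Big)^{1/2}.
$$

*Proof.* Let $T_i=A_i:(t+S_i)$, so that $f_t(A_i)\le T_i\le A_i$. Since $T_i(1-G_i)=tA_i(t+S)^{-1}$,
$$
f_t(S)-\sum_if_t(A_i)=\sum_i\big(T_i-f_t(A_i)\big)-\sum_iT_iG_i .
$$
We use the scalar bound
$$
\partial_tf_t(s)=\Big(\frac s{t+s}\Big)^2\le\frac s{4t}\qquad(s\ge0).\tag{2.8}
$$
Together with concavity and monotonicity of the parallel sum, it gives
$$
\mathbb E[T_i|A_i]\le f_{t+m}(A_i)\le f_t(A_i)+\frac m{4t}A_i.
$$
The first sum is positive, so its expected norm is at most $m^2/(4t)$.

For the second sum,
$$
\|T_iG_i\|_\sigma\le\varphi(T_i)^{1/2}\varphi(G_iT_iG_i)^{1/2}\le\varphi(A_i)^{1/2}\varphi(G_iA_iG_i)^{1/2}.
$$
Apply the Cauchy–Schwarz inequality to the sum over $i$ and the expectation. ∎

For the asymptotics we use the second-order Stein lemma [15, 16]. It states that, for $0<\varepsilon<1$, the least value $\beta_n$ of $\operatorname{Tr}[\sigma^{\otimes n}T]$ over tests with $\operatorname{Tr}[\rho^{\otimes n}T]\ge1-\varepsilon$ satisfies

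$$
-\log\beta_n=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(\log n).\tag{2.9}
$$

**Lemma 5 (Joint second-order expansion).** *Let $\rho$ be a density operator and $\sigma>0$. Let $a_n,b_n>0$ satisfy*
$$
\frac{\log a_n-nD}{\sqrt n}\to r_1,\qquad\frac{\log b_n-n\widehat D}{\sqrt n}\to r_2,
$$
*with $(r_1,r_2)$ regular. Then*
$$
\Theta\big(\rho^{\otimes n}:b_n\sigma^{\otimes n}\,\big\|\,a_n\sigma^{\otimes n}\big)\longrightarrow\Phi_\Sigma(r_1,r_2).
$$
*If $\rho\sigma\ne\sigma\rho$ and $\widehat V>0$, then $\Sigma$ is invertible.*

*Proof.* Write $\rho_n,\sigma_n,\Omega_n$ for the tensor powers. Let $K_j^{(n)}$ be the sum of $n$ copies of $K_j$, one on each factor, and put $\bar K_j=(K_j^{(n)}-n\mu_j)/\sqrt n$. We have
$$
\rho_n':=\rho_n:b_n\sigma_n=\rho_n^{1/2}\big(1+b_n^{-1}\rho_n^{1/2}\sigma_n^{-1}\rho_n^{1/2}\big)^{-1}\rho_n^{1/2}.
$$
The contraction $\Psi_n=(1+b_n^{-1}\exp K_2^{(n)})^{-1/2}$ acts by right multiplication, so it commutes with left multiplications. For every projection $T$,
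$$
\operatorname{Tr}[\rho_n'T]=\|T\Psi_n\Omega_n\|^2.
$$
The ordinary central limit theorem gives $\operatorname{Tr}\rho'_n\to\Pr\{N_2\le r_2\}$. The quantity in the lemma increases with $a_n$ and is at most $\operatorname{Tr}\rho_n'$, so it suffices to treat finite $r_1$. Let $\Pi_n(r)$ be the spectral projection of $\bar K_1$ onto $(-\infty,r]$.

*Step 1: a joint central limit theorem.* We follow the usual computation for quantum central limit theorems [17]. Expand each tensor factor to second order and use $\Sigma_{12}=\Sigma_{21}$. This gives
$$
\langle\Omega_n,\mathrm e^{is_1\bar K_1}\mathrm e^{is_2\bar K_2}\mathrm e^{is_3\bar K_1}\Omega_n\rangle\longrightarrow\mathbb E\,\mathrm e^{i(s_1+s_3)N_1+is_2N_2}.
$$
Let $\phi$ be a trigonometric polynomial with real frequencies. By Lévy's continuity theorem, the spectral measure of $\bar K_2$ in the vector $\phi(\bar K_1)\Omega_n$ converges weakly to $\mathbb E[|\phi(N_1)|^2;N_2\in\cdot\,]$. As a function of $\bar K_2$, the operator $\Psi_n^2$ tends to the indicator of $(-\infty,r_2)$, locally uniformly away from $r_2$. Hence
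$$
\|\Psi_n\phi(\bar K_1)\Omega_n\|^2\to\mathbb E\big[|\phi(N_1)|^2;N_2\le r_2\big].
$$
The ordinary central limit theorem also gives
$$
\|(\phi(\bar K_1)-\Pi_n(r_1))\Omega_n\|^2\to\mathbb E\big|\phi(N_1)-\mathbf 1_{N_1\le r_1}\big|^2.
$$
This limit can be made arbitrarily small by the choice of $\phi$. Therefore
$$
\|\Psi_n\Pi_n(r_1)\Omega_n\|^2\to\Phi_\Sigma(r_1,r_2).\tag{2.10}
$$

*Step 2: the Neyman–Pearson projection.* Let $(\log c_n-nD)/\sqrt n\to r_1$. Put $P_n=\{\rho_n>c_n\sigma_n\}$, $\bar P_n=1-P_n$ and $p=\Pr\{N_1>r_1\}$. By (2.9) and the optimality of $P_n$,
$$
\liminf_n\operatorname{Tr}[(\rho_n-c_n\sigma_n)P_n]\ge p.\tag{2.11}
$$
Let $(\lambda_j,e_j)$ and $(\nu_k,e'_k)$ be the eigenpairs of $\rho_n$ and $\sigma_n$. For $r<r_1$ and $c=\mathrm e^{nD+\sqrt nr}$, the argument of [16] gives
$$
\|\Pi_n(r)P_n\Omega_n\|^2=\sum_{\lambda_j\le c\nu_k}\lambda_j|\langle e'_k,P_ne_j\rangle|^2\le c\operatorname{Tr}[\sigma_nP_n]\le\frac c{c_n}\to0.
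$$
Expanding a square, we obtain at every continuity point $r<r_1$
$$
0\le\|\bar P_n\Omega_n-\Pi_n(r)\Omega_n\|^2=\Pr\{N_1>r\}-\operatorname{Tr}[\rho_nP_n]+o(1).
$$
Let $r\uparrow r_1$ and compare with (2.11). It follows that $\operatorname{Tr}[\rho_nP_n]\to p$, that $\|\bar P_n\Omega_n-\Pi_n(r_1)\Omega_n\|\to0$, and that
$$
c_n\operatorname{Tr}[\sigma_nP_n]\to0.\tag{2.12}
$$
By (2.10), the vector $v_n=\bar P_n\Psi_n\Omega_n$ satisfies $\|v_n\|^2\to\Phi_\Sigma(r_1,r_2)$.

*Step 3: the two bounds.* For the upper bound, take $c_n=a_n$ and insert $P_n$ into (2.1).

For the lower bound, take $c_n=a_n/n$. The optimal test $T=\{\rho'_n>a_n\sigma_n\}$ has $a_n\operatorname{Tr}[\sigma_nT]\le1$. Also
$$
\bar P_n\rho_n\bar P_n\le c_n\bar P_n\sigma_n\bar P_n\le2c_n\sigma_n+2c_nP_n\sigma_nP_n.
$$
Thus (2.12) gives $\|Tv_n\|\le\|T\bar P_n\Omega_n\|\to0$. Consequently
$$
\operatorname{Tr}[\rho'_n(1-T)]\ge2\operatorname{Re}\langle v_n,(1-T)\Psi_n\Omega_n\rangle-\|v_n\|^2=\|v_n\|^2-o(1).
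$$
This proves the limit.

Finally, suppose that $\widehat V>0$ and $\Sigma$ is singular. Then $(K_1-D)\Omega=\lambda(K_2-\widehat D)\Omega$ for a real $\lambda$. Multiplying on the right by $\rho^{1/2}$ shows that $(\log\sigma)\rho$ is Hermitian. Hence $\rho$ and $\sigma$ commute. ∎

## 3. Privacy Amplification against Quantum Side Information

Let $\rho_{XE}=\sum_x|x\rangle\langle x|\otimes\varrho_x$, where $\varrho_x=p_X(x)\rho_E^x$. We may assume that $p_X>0$ and $\rho_E>0$. The operators

$$
\Lambda_x:=\rho_E^{-1/2}\varrho_x\rho_E^{-1/2}
$$

sum to the identity. We call the source *tracial* if $\operatorname{Tr}[\rho_E\,\cdot\,]$ is a trace on the algebra they generate. Every binary source is tracial, since $\Lambda_1=1-\Lambda_0$. Tensor products of tracial sources are tracial.

A random function $h$ is *strongly 2-universal* if its values are uniform and pairwise independent. For $|\mathcal Z|\ge2$, put

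$$
\Delta_\gamma(X|E):=\mathbb E_h\,d_\gamma(\rho^h_{ZE},\pi_Z\otimes\rho_E).
$$

We consider three settings.

- **(H1)** The source is arbitrary and $h$ is a uniformly random function.
- **(H2)** The source is arbitrary, its alphabet is labelled injectively by vectors in $\mathbb F_2^N$, and $h$ is a uniformly random affine map into $\mathcal Z=\mathbb F_2^k$.
- **(H3)** The source is tracial, and $h$ is either strongly 2-universal or a function minimizing the error.

**Theorem 6 (One-shot characterization for privacy amplification).** *Let $0\le\gamma<\infty$, $0<\delta\le\frac12$ and $\tau=1_X\otimes\rho_E/|\mathcal Z|$. In each of (H1)–(H3),*
$$
Q_\gamma(\rho_{XE}\|\delta^4\tau)-4\delta\ \le\ 1-\Delta_\gamma(X|E)\ \le\ Q_\gamma(\rho_{XE}\|\delta^{-4}\tau)+4\delta .
$$
*The left inequality holds for every source and every strongly 2-universal $h$. For a tracial source, the right inequality holds for every $h$.*

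For the asymptotic statements, apply the notation of Section 2 to the pair $(\rho_{XE},1_X\otimes\rho_E)$, and put $H=-D$ and $\widehat H=-\widehat D$.

**Proposition 7 (Second-order law for privacy amplification).** *Consider $\rho_{XE}^{\otimes n}$ in one of (H1)–(H3). If*
$$
\frac{\log|\mathcal Z_n|-nH}{\sqrt n}\to r_1,\qquad\frac{\log|\mathcal Z_n|-\log(1+\gamma_n)-n\widehat H}{\sqrt n}\to r_2,
$$
*with $(r_1,r_2)$ regular, then*
$$
\Delta_{\gamma_n}(X^n|E^n)\to1-\Phi_\Sigma(-r_1,-r_2).
$$
*If $\frac1n\log(1+\gamma_n)\to g$, the error tends to zero at rates below $\min\{H,\widehat H+g\}$ and to one at rates above it.*

*Proof.* Use Theorem 6 with $\delta=n^{-1/2}$, and Lemma 5 with $a_n=n^{\pm2}/|\mathcal Z_n|$ and $b_n=(1+\gamma_n)a_n$. The last assertion follows from infinite $r_j$ and monotonicity in $a_n$ and $b_n$. ∎

Let $\ell^\varepsilon_{\gamma_n}$ be the largest $|\mathcal Z_n|$ with $\Delta_{\gamma_n}(X^n|E^n)\le\varepsilon$.

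**Corollary 8 (Required negativity).** *Assume one of (H1)–(H3), that $\widehat V>0$, and that some $\rho_E^x$ does not commute with $\rho_E$. Fix $0<\varepsilon<1$. If $\log(1+\gamma_n)=ng+s\sqrt n+o(\sqrt n)$, then, up to $o(\sqrt n)$,*
$$
\log\ell^\varepsilon_{\gamma_n}=
\begin{cases}
n(\widehat H+g)+s\sqrt n+\sqrt{n\widehat V}\,\Phi^{-1}(\varepsilon),&g<H-\widehat H,\\[2pt]
nH+r_*\sqrt n,&g=H-\widehat H,\\[2pt]
nH+\sqrt{nV}\,\Phi^{-1}(\varepsilon),&g>H-\widehat H.
\end{cases}
$$
*Here $r_*$ is the unique solution of $\Phi_\Sigma(-r_*,s-r_*)=1-\varepsilon$, and $r_*<\sqrt V\,\Phi^{-1}(\varepsilon)$. For an arbitrary sequence $(\gamma_n)$, the third expansion holds if and only if (1.4) holds.*

*Proof.* Since $\rho_{XE}\le1_X\otimes\rho_E$, we have $K_2\le0$. So $\widehat V>0$ implies $\widehat H>0$, and rounding $|\mathcal Z_n|$ is harmless. The bounds of Theorem 6 are monotone in $|\mathcal Z_n|$. The expansions therefore follow by inverting the limit in Proposition 7.

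By Lemma 5, $\Sigma$ is invertible. Hence
$$
\Phi_\Sigma(-r,s-r)<\Pr\{N_1\le-r\}
$$
for all real $r$ and all $s<+\infty$, with equality at $s=+\infty$. This gives the strict bound on $r_*$. Applying it along subsequences on which the ratio in (1.4) converges in $[-\infty,\infty]$ proves the last assertion. ∎

*Remark 3.1 (Size of the gap).* Let $X$ be a uniform bit. Let Eve's states have Bloch vectors $(\pm\alpha,0,\beta)$ with $\alpha,\beta>0$. Then $\Lambda_\pm=\frac12(1\pm\theta\mathsf X)$, where $\mathsf X$ is the Pauli matrix and $\theta=\alpha/\sqrt{1-\beta^2}$. If $\mathsf h(s)$ is the entropy of $(\frac{1+s}2,\frac{1-s}2)$, then
$$
H=\log2+\mathsf h\big(\sqrt{\alpha^2+\beta^2}\big)-\mathsf h(\beta),\qquad\widehat H=\mathsf h(\theta).
$$
For $\theta<1$, Corollary 8 applies to the best hash function. As $\theta$ and $\beta$ tend to one, $H-\widehat H$ tends to $\log2$.

The case $\gamma=0$ also limits keys that are exactly perfect except with probability $\varepsilon$. Indeed, suppose $\rho^h_{ZE}\ge\pi_Z\otimes\omega_E$ with $\omega_E\ge0$ of trace $1-\varepsilon$. Then $\omega_E\le\rho_E$, so the $d_0$ error is at most $\varepsilon$.

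*Remark 3.2 (The converse fails for arbitrary functions on general sources).* Let Eve hold $|0\rangle,|+\rangle,|-\rangle$ with probabilities $\frac12,\frac14,\frac14$. Each $\Lambda_x$ has the single nonzero eigenvalue $\frac23$, so $\widehat H=\log\frac32$. Merging the last two letters gives a commuting source with conditional entropy $\widehat H+\frac14\log\frac43$. By Proposition 7, merging and then hashing achieves this larger rate under $d_0$.

*Remark 3.3 (Strong 2-universality does not suffice for the one-shot converse).* Let $q$ be prime and let $U\subset\mathbb F_q^2$ be a union of $\lceil\sqrt q\rceil$ lines through the origin. Let $P$ be a positive distribution on $U$ with $P(0)=1-1/q$. For uniform $x\in\mathbb F_q^2$, give Eve the vector
$$
\sum_{u\in U}\sqrt{P(u)}\,\mathrm e^{2\pi iu\cdot x/q}|u\rangle.
$$
Take $h(x)=a\cdot x+b$ with uniform $a$ and $b$. If $a\notin U$, every operator $q\sum_{h(x)=z}\Lambda_x$ fixes $|0\rangle$ and so dominates $|0\rangle\langle0|$. Hence $1-\Delta_0\ge(1-|U|/q^2)P(0)\to1$ as $q\to\infty$. In contrast, $Q_0(\rho_{XE}\|\delta^{-4}\tau)=(1+\delta^4|U|/q)^{-1}\to0$ for fixed $\delta$.

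We now prove Theorem 6. Put $\sigma=\rho_E$. Draw $z$ uniformly and independently of $h$, and set $\xi_x=|\mathcal Z|\mathbf 1_{h(x)=z}$. Additivity over direct sums gives

$$
1-\Delta_\gamma(X|E)=\mathbb E\,\Theta_\gamma\Big(\sum_x\xi_x\varrho_x\Big\|\sigma\Big).\tag{3.1}
$$

### 3.1. Direct Bound

*Proof of achievability in Theorem 6.* We show that, for any $w$-weights and any $\varrho_x\ge0$ summing to $\sigma$,
$$
\mathbb E\,\Theta_\gamma\Big(\sum_x\xi_x\varrho_x\Big\|\sigma\Big)\ge\sum_xQ_\gamma(\varrho_x\|\delta^4\sigma/w_x)-4\delta.\tag{3.2}
$$
A strongly 2-universal $h$ gives $w$-weights with $w_x=|\mathcal Z|$, so (3.2) implies the claim.

Set $\eta=(1+\gamma)\delta^4$, and define
$$
\varrho'_x=\varrho_x:(\eta\sigma/w_x),\qquad\Lambda'_x=\sigma^{-1/2}\varrho'_x\sigma^{-1/2},\qquad S'=\sum_x\xi_x\Lambda'_x.
$$
Then $\sum_x\Lambda'_x\le1$ and $w_x\Lambda'_x\le\eta$. By (2.5), $S'$ satisfies the hypotheses of Lemma 2. Since $\varrho'_x\le\varrho_x$, we may replace $\varrho_x$ by $\varrho'_x$ on the left of (3.2).

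Suppose first that $1+\gamma\le\delta^{-2}$, so that $\eta\le\delta^2$. The positive operator $\sigma^{1/2}\min\{S',1\}\sigma^{1/2}$ is feasible. By Lemma 2, its expected trace is at least $\sum_x\operatorname{Tr}\varrho'_x-2\delta$. This proves (3.2), because $\operatorname{Tr}\varrho'_x\ge Q_\gamma(\varrho_x\|\delta^4\sigma/w_x)$.

Suppose next that $1+\gamma>\delta^{-2}$. Apply Lemma 1(b) with $u=1+\delta^2(1+\gamma)$. By Lemma 2, the expected loss is at most
$$
\frac\eta{u-1}+\frac{1+u}{1+\gamma}\le4\delta^2\le2\delta.
$$
Lemma 3(b) now bounds the left side of (3.2) below by $\sum_x\Theta(\varrho'_x\|\delta^3\sigma/w_x)-4\delta$. Since $\delta^3\ge\delta^4$, this proves (3.2). ∎

### 3.2. Converse Bound

*Proof of the converse in Theorem 6.* Put $t=(1+\gamma)\delta^{-2}\ge4$ and $t'=t\delta^{-2}$. Define
$$
A_x=\xi_x\Lambda_x,\qquad S=\sum_xA_x,\qquad S'=\sum_xf_{t'}(A_x).
$$
Write $\vartheta(Y)=\Theta(\sigma^{1/2}Y\sigma^{1/2}\|\sigma)$. We claim that
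$$
\mathbb E\,\vartheta(f_t(S))\le\mathbb E\,\vartheta(S')+2\delta.\tag{3.3}
$$
Assume this for the moment. Apply Lemma 1(a), (3.3) and Lemma 3(a) to (3.1), using $\mathbb E\varphi(S')\le1$. We obtain
$$
1-\Delta_\gamma\le\sum_x\mathbb E\,\Theta(\xi_x\varrho_x:t'\sigma\,\|\,\sigma/\delta)+3\delta+2\delta^2 .
$$
The weight $\xi_x$ equals $|\mathcal Z|$ with probability $1/|\mathcal Z|$ and is otherwise zero. So the $x$th term is at most $Q_\gamma(\varrho_x\|\delta^{-4}\sigma/|\mathcal Z|)$, and the converse follows.

It remains to prove (3.3). In settings (H1) and (H2) we prove
$$
\mathbb E\Big\|f_t(S)-\sum_xf_t(A_x)\Big\|_\sigma\le\frac2{\sqrt t}.\tag{3.4}
$$
This suffices by (2.2), since $f_t\le f_{t'}$ on $[0,\infty)$ and $t^{-1/2}\le\delta$.

*Uniformly random functions.* The $A_x$ are independent with means $\Lambda_x$, so Lemma 4 applies with $m=1$. Let $G=S(t+S)^{-1}$. The event $\xi_x=0$ has probability at least $\frac12$, is independent of $G_x$, and implies $G=G_x$. By (2.8),
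$$
\sum_x\mathbb E\varphi(G_xA_xG_x)=\sum_x\mathbb E\varphi(G_x\Lambda_xG_x)\le2\,\mathbb E\varphi(G^2)\le\frac1{2t}.
$$
Lemma 4 gives (3.4).

*Random binary affine maps.* Put $\Lambda_x=0$ for unused labels, and write $\Lambda_C=\sum_{x\in C}\Lambda_x$. With $s=t/|\mathcal Z|$, the left side of (3.4) equals
$$
\mathbb E_h\sum_z\Big\|f_s(\Lambda_{h^{-1}(z)})-\sum_{x\in h^{-1}(z)}f_s(\Lambda_x)\Big\|_\sigma.\tag{3.5}
$$
The sum over $z$ is always at most two. Appending zeros to all labels leaves the law of $h$ on $\mathcal X$ unchanged and makes $h$ surjective with probability tending to one. It therefore suffices to bound (3.5) conditionally on surjectivity, uniformly in $N$.

The bins are then the cosets of a uniformly random subspace of codimension $k$. Build this subspace from $\{0\}$ by repeatedly adding a uniform vector outside the current span. Each step merges the current cosets in pairs. By the triangle inequality, (3.5) is at most the expected sum of
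$$
\|f_s(\Lambda_C+\Lambda_{C'})-f_s(\Lambda_C)-f_s(\Lambda_{C'})\|_\sigma
$$
over all steps and all pairs $(C,C')$ merged in them.

Consider a step that starts with $r$ cosets, and condition on the current subspace. A uniformly chosen merged pair, in random order, is a uniform ordered pair of distinct cosets. With $m=2/r$,
$$
\mathbb E[\Lambda_C+\Lambda_{C'}]=m,\qquad\mathbb E[\Lambda_{C'}|C]\le\frac1{r-1}\le m.
$$
Apply Lemma 4 to these two operators with parameter $s$. By (2.8),
$$
\sum_{i=1}^2\mathbb E\varphi(G_iA_iG_i)\le\frac{2m}{4sr}=\frac{m^2}{4s}.
$$
There are $1/m$ pairs, so the step contributes at most $\frac m{4s}+\frac12\sqrt{m/s}$. Counting backwards from the last step, $m/s$ takes the values $2^{-j}/t$ for $j=0,1,\dots$. The total is at most
$$
\frac1{2t}+\frac{2+\sqrt2}{2\sqrt t}\le\frac2{\sqrt t},
$$
since $t\ge4$. This proves (3.4).

*Tracial sources and arbitrary functions.* Let $Y=\sum_jY_j$, with each $Y_j\ge0$ in the algebra generated by the $\Lambda_x$. The trace property gives the following case of Rotfel'd's inequality [18]:
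$$
\varphi(f_t(Y))=t\sum_j\varphi\big(Y_j^{1/2}(t+Y)^{-1}Y_j^{1/2}\big)\le\sum_j\varphi(f_t(Y_j)).
$$
Apply it to $S=S'+\sum_x(A_x-f_{t'}(A_x))$. For $a\ge0$,
$$
f_t\big(a-f_{t'}(a)\big)\le\min\{t,a^2/t'\}\le\delta a.
$$
Hence $F=f_t(S)-f_t(S')$ satisfies $\varphi(F)\le\delta\varphi(S)$. Operator monotonicity gives $F\ge0$, and $f_t(S)\le S'+F$. Since $\mathbb E\varphi(S)=1$, (2.2) yields (3.3). ∎

## 4. Quantum Soft Covering

Let $\rho_{XB}=\sum_xp_X(x)|x\rangle\langle x|\otimes\rho_B^x$, with $p_X>0$ and $\rho_B>0$. Draw $x_1,\dots,x_M$ independently from $p_X$, and put

$$
\Delta_\gamma(X\!:\!B):=\mathbb E\,d_\gamma\Big(\frac1M\sum_{i=1}^M\rho_B^{x_i},\rho_B\Big).
$$

This is the random codebook model of [1]. No traciality assumption is needed.

**Theorem 9 (One-shot characterization for soft covering).** *Let $0\le\gamma<\infty$, $0<\delta\le\frac12$ and $\tau=M\rho_X\otimes\rho_B$. Then*
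$$
Q_\gamma(\rho_{XB}\|\delta^4\tau)-4\delta\ \le\ 1-\Delta_\gamma(X\!:\!B)\ \le\ Q_\gamma(\rho_{XB}\|\delta^{-4}\tau)+4\delta .
$$

Now apply the notation of Section 2 to the pair $(\rho_{XB},\rho_X\otimes\rho_B)$, and put $I=D$ and $\widehat I=\widehat D$.

**Proposition 10 (Second-order law for soft covering).** *Consider $\rho_{XB}^{\otimes n}$ with i.i.d. random codebooks. If*
$$
\frac{\log M_n-nI}{\sqrt n}\to r_1,\qquad\frac{\log M_n+\log(1+\gamma_n)-n\widehat I}{\sqrt n}\to r_2,
$$
*with $(r_1,r_2)$ regular, then*
$$
\Delta_{\gamma_n}(X^n\!:\!B^n)\to1-\Phi_\Sigma(r_1,r_2).
$$
*If $\frac1n\log(1+\gamma_n)\to g$, the error tends to zero at rates above $\max\{I,\widehat I-g\}$ and to one at rates below it.*

*Suppose also that $\widehat V>0$ and that some $\rho_B^x$ does not commute with $\rho_B$. For $0<\varepsilon<1$, the least $M_n$ with error at most $\varepsilon$ satisfies $\log M_n=nI-\sqrt{nV}\,\Phi^{-1}(\varepsilon)+o(\sqrt n)$ if and only if*
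$$
\frac{\log(1+\gamma_n)-n(\widehat I-I)}{\sqrt n}\longrightarrow+\infty .
$$

*Proof.* Use Theorem 9 with $\delta=n^{-1/2}$, and Lemma 5 with $a_n=n^{\pm2}M_n$ and $b_n=(1+\gamma_n)a_n$. The remaining assertions follow as in Proposition 7 and Corollary 8. ∎

In the proof of Theorem 9, we write $\sigma=\rho_B$ and $\varrho_x=p_X(x)\rho_B^x$.

### 4.1. Direct Bound

*Proof of achievability in Theorem 9.* Let $\xi_x$ be the number of occurrences of $x$ in the codebook, divided by $Mp_X(x)$. The codebook state is $\sum_x\xi_x\varrho_x$. These weights have mean one and
$$
\operatorname{Cov}(\xi_x,\xi_{x'})=\frac{\mathbf 1_{x=x'}}{Mp_X(x)}-\frac1M .
$$
They are therefore $w$-weights with $w_x=1/(Mp_X(x))$, and (3.2) is the desired bound. ∎

### 4.2. Converse Bound

*Proof of the converse in Theorem 9.* Put $t=(1+\gamma)\delta^{-2}$, $A_i=M^{-1}\sigma^{-1/2}\rho_B^{x_i}\sigma^{-1/2}$ and $S=\sum_iA_i$. The $A_i$ are independent with mean $1/M$, so Lemma 4 applies with $m=1$. By (2.8),
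$$
\sum_i\mathbb E\varphi(G_iA_iG_i)=\mathbb E\varphi(G_1^2)\le\frac1{4t}.
$$
Hence $\mathbb E\|f_t(S)-\sum_if_t(A_i)\|_\sigma\le\delta$. Lemma 1(a), (2.2) and Lemma 3(a) now give
$$
1-\Delta_\gamma\le M\sum_xp_X(x)\,\Theta\Big(\frac{\rho_B^x}M:t\sigma\,\Big\|\,\frac\sigma\delta\Big)+2\delta+2\delta^2 .
$$
By homogeneity and monotonicity, the first term is at most $Q_\gamma(\rho_{XB}\|\delta^{-4}\tau)$. ∎

## 5. Conclusions

We determined, to second order, how far the trace-distance guarantees of [1] can be strengthened towards a literal failure probability. For the random constructions considered here, and for every hash function on an i.i.d. binary source, keeping the first-order rates of [1] requires negativity with exponent at least $H-\widehat H$ or $\widehat I-I$. Below that exponent, rate and negativity trade one for one. At that exponent, the fluctuations of both relative entropies enter through the covariance (2.4). These results do not affect the composable security that the trace distance provides.

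We have not determined the performance of optimized codebooks, or of the best hash function on a non-tracial source. Remark 3.2 shows that the latter can beat random hashing already at first order. It also remains open whether a strongly 2-universal family can do so on an i.i.d. source, since Remark 3.3 is only a one-shot example.
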